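# The Worst-Case Cost of the Cross Term in a Multiplier-Free Reduced Hessian Method

Claude

*Autonomous unpublished manuscript*

We study the number of iterations that Biegler's multiplier-free reduced Hessian method needs to bring the Kuhn-Tucker error down to $\epsilon$. As in its convergence theory, we assume bounded problem data and uniformly positive curvature for the pairs used in BFGS updates. If the null space basis is Lipschitz continuous and the cross term corrections are of the order of the constraint violation, the worst case is $\exp(\Theta(\epsilon^{-2}/\ln(1/\epsilon)))$. The lower bound is attained, for any fixed backtracking factor, on smooth nonconvex problems with three degrees of freedom on which every correction is exact. If the corrections are set to zero and nothing else is changed, the same assumptions give a bound that is polynomial in $1/\epsilon$ for each fixed number of degrees of freedom.

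## 1. Introduction.

This paper is concerned with the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

in which $f$ and $c:\mathbf R^n\to\mathbf R^m$ are smooth and the number of degrees of freedom, $\nu=n-m$, is small. Write $g=\nabla f$ and let $A$ be the $n\times m$ matrix of constraint gradients. Take a nonsingular matrix $[Y\ Z]$ with $A^TZ=0$, and let $r=Z^Tg$ be the reduced gradient. Reduced Hessian methods search along

$$d_k=Y_kp_Y+Z_kp_k,\qquad p_Y=-(A_k^TY_k)^{-1}c_k,\qquad B_kp_k=-(r_k+\zeta_kw_k). \tag{1.2}$$

With $W$ the Hessian of the Lagrangian, $B_k$ is a BFGS approximation of $Z^TWZ$, the correction $w_k$ estimates the cross term $Z^TWYp_Y$, and $\zeta_k$ is a damping factor.

Methods that drop the cross term may converge only 2-step superlinearly (Byrd (1985), Yuan (1985)). Biegler, Nocedal and Schmid (1995) introduced the correction to obtain a 1-step rate, and Biegler (1995) removed the Lagrange multipliers from their algorithm. The global result of that report, its Theorem 3.2, is

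$$\liminf_{k\to\infty}\sigma_k=0,\qquad \sigma_k=\|r_k\|+\|c_k\|. \tag{1.3}$$

Its proof uses the damping factor to keep the correction from spoiling descent, and so the correction appears to have no global cost.

We determine how far (1.3) can be improved, and find that this cost is exponential. Let $K(\epsilon)$ be the number of iterations that precede the first iterate with $\sigma_k\le\epsilon$. Under Assumptions 3.1 below, which are essentially those behind (1.3), we prove the following bounds.

| Corrections | Bound on $K(\epsilon)$ | Result |
|---|---|---|
| as in Biegler (1995) | at most $\exp(C\epsilon^{-2})$ | Theorem 3.3 |
| of order $\lVert c_k\rVert$, with $Z$ Lipschitz | at most $\exp(C\epsilon^{-2}/\ln(1/\epsilon))$ | Theorem 3.3 |
| exact, with $Z$ Lipschitz and $\nu=3$ | can be at least $\exp(\frac19\epsilon^{-2}/\ln(1/\epsilon))$ | Theorem 4.5 |
| set to zero | at most $C\epsilon^{-3^{\nu+1}}$ | Theorem 3.4 |

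The lower bound holds for all parameters and starting matrices, provided that the line search uses a fixed reduction factor. In the example no correction is ever damped or truncated, and no pair with positive curvature is ever skipped. The construction also gives a single problem on which $\sigma_k\ge1$ for a set of iterations of density one. Hence the lower limit in (1.3) cannot be replaced by a limit.

Complexity results for related methods rest on other hypotheses. Curtis, O'Neill and Robinson (2024) obtain $O(\epsilon^{-2})$ for an SQP method whose matrices are assumed to be bounded and uniformly positive definite on the null space. Jin and Yu (2026) give global rates for BFGS on convex problems with linear constraints. The closest exponential lower bound known to us is that of Diouane, Habiboullah and Orban (2024) for trust region methods; see also Rahbarnia, Monnet and Orban (2026). There the matrices are a prescribed unbounded sequence, whereas ours must be generated by the BFGS formula. Dai (2002) and Mascarenhas (2004) show that BFGS can fail on nonconvex functions, in settings where no guarantee like (1.3) applies.

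We borrow the trace and determinant argument of Powell (1976) and Byrd and Nocedal (1989, 1991). The fact that $\|B_k^{-1}\|$ grows at most exponentially in the number of updates is also known; see, for example, Mannel (2024). The idea of prescribing a slow iteration and then interpolating it is taken from Cartis, Gould and Toint (2010) and from the BFGS examples just cited.

Section 2 states the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the example.

As to notation, $\|\cdot\|$ is the Euclidean norm, and we write

$$H_k=B_k^{-1},\qquad q_k=r_k+\zeta_kw_k=-B_kp_k,\qquad \|v\|_{H}=(v^THv)^{1/2}.$$

## 2. Details of the Algorithm

The following is Algorithm I of Biegler (1995), with the penalty update listed at the start of the iteration that uses it. The merit function is $\phi_\mu=f+\mu\|c\|_1$, and its directional derivative along $d_k$ is $\phi_k'=g_k^Td_k-\mu_k\|c_k\|_1$.

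**Algorithm I**

The data are $\eta\in(0,1/2)$, $0<\tau<\tau'<1$, positive numbers $\rho,\Gamma,\gamma_{\rm fd},\mu_0$, a summable positive sequence $\{\gamma_k\}$, a point $x_1$, a symmetric positive definite matrix $B_1$, and a $\nu\times n$ matrix $S_1$. For $k=1,2,\dots$:

1. Compute $p_Y$. Keep $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\|c_k\|_1\ge|g_k^TY_kp_Y|+2\rho\|c_k\|_1$. Otherwise put $\mu_k=|g_k^TY_kp_Y|/\|c_k\|_1+3\rho$.

2. Put $w_k=S_kY_kp_Y$, truncated if necessary to length $\Gamma\|p_Y\|^{1/2}$.

3. Compute $p_k$ from (1.2), using the largest $\zeta_k\in(0,1]$ for which
$$\zeta_k\left(2\cos\theta_k\,|r_k^Tw_k|-w_k^Tp_k\right)\le\rho\|c_k\|_1. \tag{2.1}$$
Here $\theta_k$ is the angle between $p_k$ and $B_kp_k$.

4. If $\|p_Y\|>\gamma_k^2\|p_k\|$ and
$$\|p_Y\|\le\gamma_{\rm fd}\|p_k\|/\sigma_k^{1/2}, \tag{2.2}$$
replace $w_k$ by the finite difference $r(x_k+Y_kp_Y)-r_k$ and repeat Step 3.

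5. Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors in $[\tau,\tau']$ until
$$\phi_{\mu_k}(x_k+\alpha_kd_k)\le\phi_{\mu_k}(x_k)+\eta\alpha_k\phi_k'. \tag{2.3}$$
Put $\bar s_k=\alpha_kd_k$ and $x_{k+1}=x_k+\bar s_k$.

6. Put $S_{k+1}=S_k+(r_{k+1}-r_k-S_k\bar s_k)\bar s_k^T/\|\bar s_k\|^2$. If a finite difference was used, put $\bar w_k=\alpha_kw_k$. Otherwise put $\bar w_k=\alpha_kS_{k+1}Y_kp_Y$, truncated if necessary to length $\alpha_k\|p_Y\|/\gamma_k$.

7. Put $s_k=\alpha_kp_k$ and $y_k=r_{k+1}-r_k-\bar w_k$. If $s_k^Ty_k>0$ and (2.2) holds, apply the BFGS formula
$$H_{k+1}=P_kH_kP_k^T+\frac{s_ks_k^T}{y_k^Ts_k},\qquad P_k=I-\frac{s_ky_k^T}{y_k^Ts_k}. \tag{2.4}$$
Otherwise put $H_{k+1}=H_k$.

We call iteration $k$ an *update* if (2.4) is applied. The *uncorrected method* is Algorithm I with $w_k=\bar w_k=0$ throughout. It retains the test in Step 7, which differs from the criterion of Nocedal and Overton (1985).

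## 3. Upper Bounds

**Assumptions 3.1** All points at which the functions are evaluated lie in a convex set $D$, and there is a constant $M$ with the following properties.

(I) The function $f$ and the first and second derivatives of $f$ and $c$ are bounded by $M$ on $D$, and $\|c_k\|\le M$.

(II) The matrices $Y$, $Z$ and $(A^TY)^{-1}$ are bounded by $M$ on $D$.

(III) At each update, $\|s_k\|^2\le My_k^Ts_k$ and $\|y_k\|^2\le My_k^Ts_k$.

(IV) $\|w_k\|\le M\|c_k\|^{1/2}$ for all $k$.

For the sharp bound we add one more condition.

**Assumption 3.2** $Z$ is Lipschitz continuous on $D$ with constant $M$, and for all $k$ we have $\|w_k\|\le M\|c_k\|$ and $\|\bar w_k\|\le M\alpha_k\|c_k\|$.

When $Z$ is Lipschitz continuous, such bounds always hold for finite differences. They hold for Broyden's method if $\{S_k\}$ is bounded.

In this section $C$ denotes positive constants that depend only on $M$, the dimensions, $B_1$ and the parameters of the algorithm. We take $\epsilon$ small in terms of the same quantities. Fix any $K$ such that $\sigma_k>\epsilon$ for all $k\le K$, and let $U$ be the set of updates among these iterations. Let $a_1(k)\ge\dots\ge a_\nu(k)$ be the eigenvalues of $H_k^{1/2}$, and put

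$$\bar a_j=\max\{1,a_j(1),\dots,a_j(K)\}.$$

### 3.1. Basic Estimates.

Define $\Delta_k=p_k^TB_kp_k+\|c_k\|$ and $\delta_k=\alpha_k\Delta_k$, and let

$$h_k=\frac{\|p_k\|^2}{p_k^TB_kp_k},\qquad b_k=\frac{\|q_k\|^2}{p_k^TB_kp_k},\qquad \kappa_k=(1+h_k)(1+b_k),$$

with $h_k=b_k=0$ if $p_k=0$.

**Lemma 3.1** *Under Assumptions 3.1,*

$$\sum_k\delta_k\le C,\qquad \|d_k\|^2\le C\kappa_k\Delta_k,\qquad \alpha_k\ge\frac1{C\kappa_k}, \tag{3.1}$$

$$|U|\le C\epsilon^{-2},\qquad\sum_{k\in U}\ln\kappa_k\le C\epsilon^{-2},\qquad\max_{k\le K}\|B_k\|\le C\epsilon^{-2}, \tag{3.2}$$

$$K\le C\epsilon^{-4}\bar a_1^2. \tag{3.3}$$

**Proof.** Step 1 and (2.1) give

$$\phi_k'\le r_k^Tp_k-2\rho\|c_k\|_1\le-p_k^TB_kp_k-\rho\|c_k\|_1\le-\Delta_k/C.$$

The weights $\mu_k$ are nondecreasing and bounded by $C$, so all their changes together raise the merit function by at most $C$. Summing (2.3) gives $\sum\delta_k\le C$.

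Next, $\|d_k\|^2\le C(\|p_k\|^2+\|c_k\|^2)\le C(1+h_k)\Delta_k$. By Taylor's theorem, a trial steplength $\alpha$ changes the merit function by at most $\alpha\phi_k'+C\alpha^2\|d_k\|^2$. Therefore $\alpha_k\ge1/(C(1+h_k))$, and (3.1) follows. By (IV),

$$\sigma_k^2\le C(\|q_k\|^2+\|c_k\|)\le C(1+b_k)\Delta_k,$$

so that

$$\delta_k\ge\epsilon^2/(C\kappa_k)\qquad(k\le K). \tag{3.4}$$

At an update, the trace and determinant formulae for BFGS and (III) give

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-b_k+M,\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{y_k^Ts_k}{s_k^TB_ks_k}\ge\frac{h_k}M.$$

If $U$ is empty, (3.2) is trivial. Otherwise these relations bound $\|B_k\|$, $\sum_Ub_k$ and $\sum_U\ln h_k$ by $C|U|$. Since $h_kb_k\ge1$, we have $\ln\kappa_k\le\ln h_k+2b_k$, and so $\sum_U\ln\kappa_k\le C|U|$. Thus at least half of the updates have $\kappa_k\le C$. Now (3.1) and (3.4) give (3.2).

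Finally, $\kappa_k\le(1+\|H_k\|)(1+\|B_k\|)\le C\epsilon^{-2}\bar a_1^2$, and summing (3.4) gives (3.3). □

The task is therefore to bound $H_k$. The next lemma shows that an update can enlarge $H_k$ only by leaving a large trace in the vector $q_k+y_k$. Without corrections, that vector is the next reduced gradient.

**Lemma 3.2** *Under Assumptions 3.1, at each update and for each $i$,*

$$a_i(k+1)\le Ca_i(k)+C, \tag{3.5}$$

$$a_i(k+1)\le a_i(k)+C+\frac{\|p_k\|}{p_k^TB_kp_k}\left(\|q_k\|_{H_k}+\|q_k+y_k\|_{H_{k+1}}\right). \tag{3.6}$$

**Proof.** We drop the index $k$. By (III), both $P$ and the last term of (2.4) have norm at most $C$. Hence $a_i(k+1)$ exceeds the $i$th singular value of $PH^{1/2}$ by at most $C$. This gives (3.5).

Put $\omega=\alpha\,p^TBp/y^Ts$. Then $P^T(q+y)=q+\omega y$, and (2.4) shows that $\|q+\omega y\|_H\le\|q+y\|_{H_{k+1}}$. Consequently

$$\|PH^{1/2}-H^{1/2}\|=\frac{\|s\|\,\|y\|_H}{y^Ts}=\frac{\|p\|}{p^TBp}\|\omega y\|_H\le\frac{\|p\|}{p^TBp}\left(\|q\|_H+\|q+y\|_{H_{k+1}}\right).$$

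Weyl's inequality for singular values gives (3.6). □

### 3.2. The Corrected Method.

**Theorem 3.3** *If Assumptions 3.1 hold, then $K(\epsilon)\le\exp(C\epsilon^{-2})$. If Assumption 3.2 also holds, then*

$$K(\epsilon)\le\exp\left(C\epsilon^{-2}/\ln(1/\epsilon)\right).$$

**Proof.** By (3.2) and (3.5), $\ln\bar a_1\le C\epsilon^{-2}$, and the first claim follows from (3.3).

For the second, let $k'$ denote the element of $U$ that follows $k\in U$. Call $k$ *regular* if $k'$ exists and

$$\kappa_k\le\epsilon^{-0.1},\qquad\kappa_{k'}\le\epsilon^{-0.1},\qquad\sum_{i=k}^{k'}\delta_i\le\epsilon^{1.9}. \tag{3.7}$$

By (3.1) and (3.2), at most $C\epsilon^{-2}/\ln(1/\epsilon)$ updates are not regular.

Let $k$ be regular, and suppose that $a_+:=a_1(k+1)\ge1/\epsilon$. From (3.1) and (3.7),

$$\Delta_k\le C\epsilon^{1.8},\qquad\Delta_{k'}\le C\epsilon^{1.8},\qquad\|d_k\|^2\le C\epsilon^{1.7}. \tag{3.8}$$

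We use the inner product $\langle v,v'\rangle=v^TH_{k+1}v'/a_+^2$, whose norm satisfies $|v|\le\|v\|$. Note that $H_i=H_{k+1}$ for $k<i\le k'$.

*Part I.* We claim that $|r_{k+1}|\le\epsilon^{1.1}$. Suppose not. We show by induction that

$$|r_i|\ge\tfrac12\epsilon^{1.1}\quad\text{and}\quad\|c_i\|\le\epsilon^{1.5}\qquad(k<i\le k'). \tag{3.9}$$

Every step satisfies $\|c_{i+1}\|\le\|c_i\|+C\|\bar s_i\|^2$. Thus $\|c_{k+1}\|\le C\epsilon^{1.7}$, and (3.9) holds for $i=k+1$.

Whenever (3.9) holds, we have $|q_i|\ge\epsilon^{1.1}/4$ by Assumption 3.2. Also $\|p_i\|\le a_+^2|q_i|=p_i^TB_ip_i/|q_i|$. Since $r$ is Lipschitz continuous, it follows that

$$\|\bar s_i\|+\|y_i\|\le C\epsilon^{-1.1}\delta_i.$$

By (3.7) these steps have total length at most $C\epsilon^{0.8}$. Therefore $\|c_{i+1}\|\le C\epsilon^{1.6}\le\epsilon^{1.5}$.

For $k<i<k'$ the update is skipped, for one of two reasons. If (2.2) fails, then $\|p_i\|\le C\|c_i\|$. Hence $\|\bar s_i\|\le C\delta_i$ and $|r_{i+1}|\ge|r_i|-C\delta_i$.

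Otherwise $s_i^Ty_i\le0$, which means that $\langle q_i,y_i\rangle\ge0$. The unit vectors $\hat r=r_i/|r_i|$ and $\hat q=q_i/|q_i|$ satisfy $|\hat r-\hat q|\le2|w_i|/|r_i|\le C\epsilon^{0.4}$. Thus

$$|r_{i+1}|\ge\langle\hat r,r_i+y_i+\bar w_i\rangle\ge|r_i|-|\hat r-\hat q|\,|y_i|-|\bar w_i|\ge|r_i|-C\epsilon^{-0.7}\delta_i.$$

The total loss in $|r_i|$ is at most $C\epsilon^{1.2}\le\frac12\epsilon^{1.1}$, which completes the induction.

At $i=k'$ we now have $\Delta_{k'}\ge a_+^2|q_{k'}|^2\ge\epsilon^{0.2}/16$. This contradicts (3.8) and proves the claim.

*Part II.* By (3.8), the vectors $c_k$, $w_k$ and $\bar w_k$ have norm at most $C\epsilon^{1.8}$. Hence $\|q_k\|\ge\epsilon/2$, and Part I gives $|q_k+y_k|\le2\epsilon^{1.1}$. The last term of (3.6) equals

$$h_k^{1/2}+\frac{(h_kb_k)^{1/2}}{\|q_k\|}\,a_+|q_k+y_k|\le\epsilon^{-0.05}+4\epsilon^{0.05}a_+.$$

Therefore $a_+\le a_1(k)+C\epsilon^{0.05}a_+$.

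It follows that $\ln\max\{a_1(k),1/\epsilon\}$ grows by at most $C\epsilon^{0.05}$ at a regular update. By (3.5) it grows by at most $C$ at any other. Thus $\ln\bar a_1\le C\epsilon^{-2}/\ln(1/\epsilon)$, and (3.3) completes the proof. □

### 3.3. The Uncorrected Method.

Without corrections, skipped iterations cannot erase the trace described by Lemma 3.2. A marked increase in the large eigenvalues of $H_k$ is then followed by the loss of one of them at the next update.

**Theorem 3.4** *If the uncorrected method satisfies Assumptions 3.1, then $K(\epsilon)\le C\epsilon^{-3^{\nu+1}}$.*

**Proof.** Here $q_k=r_k$ and $q_k+y_k=r_{k+1}$. Put $E_k=r_k^TH_kr_k=p_k^TB_kp_k$. We first note that

$$E_i\le\max\{E_{i+1},C\}\quad\text{if } i \text{ is not an update}. \tag{3.10}$$

Indeed, if $s_i^Ty_i\le0$, then $E_i\le r_i^TH_ir_{i+1}\le(E_iE_{i+1})^{1/2}$. If (2.2) fails, then $\|p_i\|\le C$ and $E_i=-r_i^Tp_i\le C$.

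We also have

$$\|p_k\|\ge\epsilon^3/C\qquad(k\in U). \tag{3.11}$$

This follows from (3.2) if $\|r_k\|\ge\epsilon/2$, and from (2.2) if $\|c_k\|\ge\epsilon/2$.

The secant equation $H_{k+1}y_k=s_k$ and (III) give $\bar a_\nu\le C$. We now fix $j<\nu$ and bound $\bar a_j$ in terms of $\bar a:=\bar a_{j+1}$. Put $T=\epsilon^{-7}\bar a^3$. At an update $k$, write $H_k=H'+H''$, where $H'$ is the spectral part belonging to the $j$ largest eigenvalues, and split $E_k=E'+E''$ accordingly. Dropping the index $k$, we have

$$\|H''\|\le\bar a^2,\qquad E''\le C\bar a^2,\qquad\|H''r\|^2\le\bar a^2E'',\qquad PH'r=-PH''r,$$

where the last relation holds because $Pp=0$.

If $E'\ge E''$, then

$$H_{k+1}=P\Big(H'-\frac{H'rr^TH'}{E'}\Big)P^T+P\Big(H''+\frac{H''rr^TH''}{E'}\Big)P^T+\frac{ss^T}{y^Ts}.$$

The first term has rank less than $j$ and the others have norm at most $C\bar a^2$. Hence $a_j(k+1)\le C\bar a<T$. Consequently

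$$a_j(k+1)>T\quad\text{implies}\quad E_k\le2E''\le C\bar a^2. \tag{3.12}$$

Suppose that $\bar a_j>T$. Then there are consecutive elements $k_0<\dots<k_l$ of $U$ with

$$a_j(k_0)\le T,\qquad a_j(k_i+1)>T\quad(0\le i\le l),\qquad a_j(k_l+1)=\bar a_j.$$

Consider $k=k_i$ with $0<i<l$. Applying (3.12) to $k_i$ and $k_{i+1}$, and (3.10) between them, we find that $E_k$ and $E_{k+1}$ are at most $C\bar a^2$. There are two cases.

*Case 1: $\|H''r\|\ge\epsilon\|p\|$.* Then $E_k\ge\epsilon^2\|p\|^2/\bar a^2$. By (3.6) and (3.11), each of $a_1,\dots,a_j$ increases by at most $C\bar a^3\epsilon^{-5}=C\epsilon^2T$, and so by a factor of at most $1+C\epsilon^2$. By (3.2), all updates of this kind together contribute a factor of at most $C$.

*Case 2: $\|H''r\|<\epsilon\|p\|$.* Then $H'r\neq0$ and $\|PH'r\|\le C\epsilon\|H'r\|$. Thus $P$ multiplies $j$-dimensional volume in the range of $H'$ by at most $C\epsilon$. The $j$ largest singular values $\tilde a_1,\dots,\tilde a_j$ of $P(H')^{1/2}$ therefore satisfy

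$$\tilde a_1\cdots\tilde a_j\le C\epsilon\,a_1(k)\cdots a_j(k).$$

For $t\le j$ we also have $\tilde a_t\le Ca_t(k)$ and $a_t(k+1)\le\tilde a_t+C\bar a\le\tilde a_t+\epsilon a_t(k)$. Hence the update multiplies the product $a_1\cdots a_j$ by at most $C\epsilon\le\epsilon^{1/2}$.

From $k_1$ to $k_l$ this product stays between $1$ and $\bar a_1^\nu$. Case 2 therefore occurs at most $C(1+\ln\bar a_1)/\ln(1/\epsilon)$ times. Using (3.5) for these updates and for $k_0$ and $k_l$, we obtain

$$\bar a_j\le C\epsilon^{-7}\,\bar a_{j+1}^3\,\bar a_1^{\,C/\ln(1/\epsilon)}.$$

This is also true if $\bar a_j\le T$. Combining these bounds for $j=\nu-1,\dots,1$ gives

$$\bar a_1\le C\left(\epsilon^{-7}\bar a_1^{\,C/\ln(1/\epsilon)}\right)^{N},\qquad N=(3^{\nu-1}-1)/2.$$

For small $\epsilon$ the exponent of $\bar a_1$ on the right is at most $1/8$, so $\bar a_1\le C\epsilon^{-8N}$. Since $16N+4\le3^{\nu+1}$, the result follows from (3.3). □

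## 4. The Lower Bound

Let $n=7$ and $m=4$, and write $x=(u,t,z)\in\mathbf R^3\times\mathbf R\times\mathbf R^3$. The variables $u$ and $t$ are basic. Fix arbitrary parameters and starting matrices for Algorithm I, and suppose that Step 5 always uses the same factor $\beta\in[\tau,\tau']$. Let $\{\epsilon_j\}$ be any nonincreasing sequence with

$$j^{-1}\le\epsilon_j\le j^{-1/2},\qquad\sum_{j\ge1}\epsilon_j^2\ln j\le3, \tag{4.1}$$

and put

$$R=\lceil9/\beta\rceil,\qquad\bar\lambda=\max\{1,\|H_1\|\},\qquad\xi_j=(2+\bar\lambda)\epsilon_{j-1}^2.$$

We first prescribe a run that obeys

$$p_k=-H_k(r_k+w_k),\quad s_k=\alpha_kp_k,\quad z_{k+1}=z_k+s_k,\quad y_k=r_{k+1}-r_k-\alpha_kw_k,$$

with an update exactly when $s_k^Ty_k>0$. In §4.4 we build a problem that produces it. The run consists of four opening steps followed by phases $j=j_0,j_0+1,\dots$.

In §§4.1–4.3 the constants, and the terms $O(\cdot)$ and $o(1)$ as $j\to\infty$, depend neither on $j_0$ nor on $\{\epsilon_j\}$. We take $j_0$ large enough for all the estimates below. Unless stated otherwise, $c_k=0$ and $w_k=0$.

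### 4.1. The Opening Steps.

These steps make part of the Broyden matrix invertible and create one large eigenvalue of $H$. They have $\alpha_k=1$, and $t_1=\dots=t_5=1$. With $e_1,e_2,e_3$ the coordinate vectors and $\varrho>0$, put

$$z_1=0,\qquad r_1=-e_1,\qquad u_1=-\varrho(e_1+e_2+e_3).$$

For $k=1,2,3$, put $u_{k+1}=u_k+\varrho e_k$ and choose $r_{k+1}$ in a small ball about $-(k+1)e_1$. Then $s_k^Ty_k<0$ for $k\le3$, and $e_1^Ts_k>0$ for $k\le4$.

Among the first three columns of $S_k$, the $k$th Broyden update changes only column $k$. The new column is an invertible affine function of $r_{k+1}$, and it is $O(1/\varrho)$ for large $\varrho$. We may therefore fix $\varrho,r_2,r_3,r_4$ so that the first three columns of $S_4$ form a nonsingular matrix $Q$ with

$$\gamma_k\|Q\|\le1\quad\text{for all }k. \tag{4.2}$$

We keep $u_k=0$ for all $k\ge4$, so this block never changes again.

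Multiplying all the $u_k,z_k,r_k$ by one positive number does not affect the Broyden updates. Choose it so that $-r_4^Ts_4/\|s_4\|=j_0^{-2}$, and put $r_5=r_4+R^{-6j_0}s_4$. Step four is then an update. The matrix $H_5$ has the eigenvector $s_4$ with eigenvalue $R^{6j_0}$, and its other two eigenvalues lie between the extreme eigenvalues of $H_1$.

### 4.2. Three Kinds of Step.

Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of the current $H$. Let $v_1,v_2,v_3$ be orthonormal eigenvectors, which are kept fixed between updates. A plus sign refers to the next iterate. During phase $j$ we shall have

$$\lambda_1\ge R^{6j},\qquad\lambda_2\le3j^2,\qquad j^{-3}\le\lambda_3\le\bar\lambda. \tag{4.3}$$

Call an iterate *ready* if $c=0$, $\|r\|\le2$, and $\vartheta=-v_1^Tr$ satisfies

$$\lambda_1^{-1/3}\le\vartheta\le\xi_j.$$

With $v_1=s_4/\|s_4\|$, the fifth iterate is ready and satisfies (4.3) for $j=j_0$.

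**Corrected steps.** Such a step starts at an infeasible iterate with

$$w=2\xi_jv_1,\qquad c=(-Q^{-1}w,\,0),\qquad r=\tilde r:=-(2\xi_j+20/\lambda_1)v_1-\tfrac12\epsilon_jv_3. \tag{4.4}$$

Thus $p=20v_1+\frac12\epsilon_j\lambda_3v_3$, and we take $\alpha=1$. The next gradient may be any vector with

$$v_1^Tr_+\le0,\qquad v_3^Tr_+\le-\epsilon_j. \tag{4.5}$$

There is no update, because $y=r_++Bp$ and

$$p^Ty\le-\tfrac12\epsilon_j^2\lambda_3+400/\lambda_1+\tfrac14\epsilon_j^2\lambda_3<0.$$

We also have

$$|r^Ts|+\|c\|_1\le C\xi_j. \tag{4.6}$$

This step can remove the whole component of $r$ along $v_1$ without changing $H$, which (3.10) forbids in the uncorrected method.

**Long steps.** At a ready iterate,

$$p=\lambda_1\vartheta v_1+O(j^2),\qquad-r^Tp=\lambda_1\vartheta^2+O(j^2),\qquad\lambda_1\vartheta^2\ge R^{2j}.$$

Let $\alpha$ be the power of $\beta$ for which $20\le\|s\|<20/\beta$. Then

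$$s/\|s\|=v_1+o(1),\qquad|r^Ts|\le C\vartheta. \tag{4.7}$$

We let the next iterate either repeat the gradient, so that $y=0$, or carry the data (4.4). In the second case $v_1^Ty\le-\vartheta$, and so $p^Ty\le-\lambda_1\vartheta^2+O(j^2)<0$. Neither case is an update.

A long step followed by a corrected step will be called a *transfer*. It leads from any ready iterate to a feasible iterate with any prescribed gradient satisfying (4.5).

**Minor and major updates.** These start at feasible iterates with the following data.

| | used when | $r$ | $p$ | $v$ |
|---|---|---|---|---|
| minor | $\lambda_2<j^2$ | $-\epsilon_jv_3$ | $\epsilon_j\lambda_3v_3$ | $v_2+\epsilon_jv_1$ |
| major | $\lambda_2\ge j^2$ | $-v_2/\lambda_2-\epsilon_jv_3$ | $v_2+\epsilon_j\lambda_3v_3$ | $R^3v_1$ |

Both gradients satisfy (4.5), and $\hat s=p/\|p\|$ is orthogonal to $v_1$ and to $v$. Let $\alpha$ be the first of $1,\beta,\beta^2,\dots$ with

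$$\alpha\|p\|^2\le2(1-\eta)|r^Tp|, \tag{4.8}$$

and put

$$G=I-v\hat s^T-\hat sv^T,\qquad y=Gs=\|s\|(\hat s-v),\qquad r_+=r+y. \tag{4.9}$$

Then $s^Ty=\|s\|^2$ and $\|y\|\le C\|s\|$. In both cases

$$\|p\|<2,\qquad|r^Tp|\le(1+\bar\lambda)\epsilon_j^2. \tag{4.10}$$

For a minor update $\|s\|=O(\epsilon_j)$. For a major update $\|p\|\ge1$, and (4.8) gives $\|s\|=O(\epsilon_j^2)$.

**Lemma 4.1** *Suppose that (4.3) holds. After either update, $\lambda_2^+\le3j^2$, $\lambda_3^+\le1$ and $\|r_+\|\ge\epsilon_j/2$. For a suitable sign of $v_1^+$, the new iterate is ready in both phase $j$ and phase $j+1$, and*

*(a) a minor update gives $\lambda_1^+\ge\lambda_1$, $\lambda_2^+\ge\frac32\lambda_2$ and $v_1^+=v_1+O(\epsilon_j)$;*

*(b) a major update gives $\lambda_1^+\ge R^6\lambda_1$ and $v_1^Tv_1^+=(1+R^6)^{-1/2}+o(1)$.*

**Proof.** Put $\omega=v^Tv_1$, which is $\epsilon_j$ or $R^3$, and $\tilde v=Pv_1=v_1+\omega\hat s$. By (2.4),

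$$H_+=\lambda_1\tilde v\tilde v^T+H^\circ,\qquad H^\circ=P(\lambda_2v_2v_2^T+\lambda_3v_3v_3^T)P^T+\hat s\hat s^T.$$

For a minor update, $H^\circ=\lambda_2(v_2+v_3)(v_2+v_3)^T+v_3v_3^T$, whose norm is at most $2\lambda_2+1$. For a major update, $P$ acts on the plane $v_1^\perp$ as the orthogonal projection that annihilates $\hat s$, so $\|H^\circ\|\le\lambda_2$. In both cases

$$\lambda_2^+\le\|H^\circ\|\le3j^2,\qquad\lambda_1^+\ge(1+\omega^2)\lambda_1,\qquad v_1^+=\tilde v/\|\tilde v\|+O(j^2/\lambda_1).$$

The secant equation gives $\lambda_3^+\le y^Ts/y^Ty\le1$.

For a minor update we also have $H_+\succeq\lambda_2VV^T$, where $V=[\sqrt2\,\tilde v,\ v_2+v_3]$. Since $V^TV=2I+O(\epsilon_j)$, it follows that $\lambda_2^+\ge\frac32\lambda_2$. This proves (a) and (b).

Because $\tilde v^Ty=0$ and $v_1^Tr=0$,

$$-\frac{\tilde v^Tr_+}{\|\tilde v\|}=\frac{\omega}{(1+\omega^2)^{1/2}}\,|r^T\hat s|.$$

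Here $|r^T\hat s|$ is $\epsilon_j$ for a minor update and $(1/\lambda_2+\epsilon_j^2\lambda_3)/\|p\|$ for a major one. The displayed number therefore lies between $1/(Cj^2)$ and $(1+\bar\lambda)\epsilon_j^2$. Hence

$$(\lambda_1^+)^{-1/3}\le-(v_1^+)^Tr_+\le\xi_{j+1}\le\xi_j.$$

As $\|r_+\|=O(\epsilon_j)$, the new iterate is ready.

Finally, a minor update has $(v_2+v_3)^Tr_+=-\epsilon_j$, and a major update has $r_+=r+O(\epsilon_j^2)$. In either case $\|r_+\|\ge\epsilon_j/2$. □

### 4.3. The Phases.

Phase $j$ begins at a ready iterate and has three parts.

1. Transfer to the gradient $-v_3-\lambda_1^{-1/3}v_1$, which gives a ready iterate. Take $R^j$ long steps that repeat this gradient.
2. While $\lambda_2<j^2$, perform a transfer followed by a minor update.
3. Perform a transfer followed by a major update.

**Lemma 4.2** *Phase $j$ contains $O(\ln j)$ updates. Throughout it, (4.3) holds and $\|r_k\|\ge\epsilon_j/2$.*

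**Proof.** In view of Lemma 4.1 and the prescribed gradients, it remains only to count the updates and to bound $\lambda_3$ from below. We have $\operatorname{tr}B_5\le C$, and each later update adds at most $C$ to the trace. Thus $\lambda_3\ge j^{-3}$ as long as at most $j^2$ updates have been made.

Suppose that phase $j$ begins after at most $(j-1)^2$ updates. Then $\lambda_2\ge j^{-3}$ at its start, and each minor update multiplies $\lambda_2$ by at least $3/2$. The phase therefore ends after $O(\ln j)\le2j-1$ updates, and induction on $j$ completes the proof. □

The *centers* are $z_1$ and the $z$-components of the end points of all long and corrected steps.

**Lemma 4.3** *Any two centers are more than $9$ apart.*

**Proof.** Let $\bar v_j$ be the vector $v_1$ at the start of phase $j$, and put $\bar v_{j_0-1}=\bar v_{j_0}$. The minor updates of phase $j$ move $v_1$ by $O(\epsilon_j\ln j)=o(1)$ in total. By Lemma 4.1(b), $\bar v_{j-1}^T\bar v_j\ge0$.

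Call the displacement between successive centers a *hop*. It consists of one long or corrected step, to whose phase we assign it, and of steps with total length $o(1)$. Phase $j$ has between $R^j$ and $2R^j$ hops. Each has the form $\ell\bar v_j+o(1)$ with $20\le\ell\le20/\beta$.

Consider a string of consecutive hops that ends in phase $j$, and take inner products with $\bar v_{j-1}+\bar v_j$, a vector of norm at most $2$. Each hop of phase $j-1$ or $j$ contributes at least $19$. All earlier hops together contribute at least

$$-2\cdot\frac{21}\beta\sum_{i\le j-2}2R^i\ge-\frac{168}\beta R^{j-2}\ge-19R^{j-1}.$$

If any earlier hop is present, the string contains all of phase $j-1$, which compensates for this. The total is therefore at least $19$, and the two ends of the string are at least $19/2$ apart. □

### 4.4. The Problem.

Let $\pi:\mathbf R^3\to\mathbf R^3$ be smooth and compactly supported, with $\pi(u)=u$ for $\|u\|\le1$. Let $\Theta$ be smooth, zero for $|t|\le1/\beta$, and equal to a large constant $\bar\Theta$ for $|t|\ge2/\beta-1$. We consider

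$$f(x)=F(z)+\pi(u)^T\Lambda(z)+\Theta(t),\qquad c(x)=\begin{bmatrix}u-\psi(z)\\ t-\chi(z)\end{bmatrix}, \tag{4.11}$$

with the coordinate bases

$$Y=\begin{bmatrix}I_4\\0\end{bmatrix},\qquad Z=\begin{bmatrix}\psi'(z)\\ \chi'(z)\\ I_3\end{bmatrix}.$$

Then $p_Y=-c$. For $\|u\|<1$ and $|t|<1/\beta$,

$$r(x)=\nabla F(z)+\Lambda'(z)^Tu+\psi'(z)^T\Lambda(z). \tag{4.12}$$

**Lemma 4.4** *There are $C^\infty$ functions $F,\Lambda,\psi,\chi$ for which Algorithm I generates the prescribed run. These functions and their derivatives of each order are bounded independently of $\{\epsilon_j\}$. Assumptions 3.1 and 3.2 hold with $D=\mathbf R^7$ and with $M$ independent of $\{\epsilon_j\}$. At every iterate the multiplier estimate $-(Y_k^TA_k)^{-1}Y_k^Tg_k$ is zero, and with $W_k$ formed from this estimate,*

$$\zeta_k=1,\qquad w_k=Z_k^TW_kY_kp_Y,\qquad\bar w_k=\alpha_kw_k.$$

**Proof.** *Part I: the values.* Let $t_k=\pm1$ change sign at each long or corrected step, and at no other step. Put $\mu_*=\mu_0$ if $\mu_0\ge2\rho$, and $\mu_*=3\rho$ otherwise. We define numbers $F_k$ through $\Phi_k=F_k+\mu_*\|c_k\|_1$, where $\Phi_1=0$ and

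$$\Phi_{k+1}-\Phi_k=\begin{cases}r_k^Ts_k+\frac12\|s_k\|^2&\text{at minor and major updates},\\ r_k^Ts_k-\alpha_k\mu_*\|c_k\|_1&\text{otherwise}.\end{cases} \tag{4.13}$$

These differences are negative. By (4.6), (4.7), (4.10) and Lemma 4.2, the decrease during phase $j$ is at most

$$C\xi_j\ln j+CR^jR^{-2j}.$$

By (4.1), the numbers $\Phi_k$ and $F_k$ are uniformly bounded.

*Part II: the functions.* Near a center $z_k$ with $k>5$, put

$$F(z)=F_k+r_k^T(z-z_k)+\tfrac12(z-z_k)^TG(z-z_k),\qquad\chi(z)=t_k\Big(1-\frac{2v_1^T(z-z_k)}{v_1^Ts}\Big).$$

Here $G$ is given by (4.9) if iteration $k$ is an update, and is zero otherwise. The vector $v_1$ belongs to $H_k$, and $s$ is the first long or corrected step taken at or after iteration $k$. By §4.2, $v_1^Ts\ge1/C$. If iteration $k$ is a corrected step, put

$$\Lambda(z)=Q^T(z-z_k),\qquad\psi(z)=\Big(1-\frac{p_k^T(z-z_k)}{\|p_k\|^2}\Big)Q^{-1}w_k.$$

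Otherwise put $\Lambda=\psi=0$.

The points $z_1,\dots,z_5$ are distinct and lie within distance $1$ of the first center. There we take $\Lambda=0$ and polynomials $F,\psi,\chi$ such that, for $k\le5$,

$$F(z_k)=F_k,\qquad\psi(z_k)=u_k,\qquad\chi(z_k)=t_k,$$

$$\nabla F(z_k)=r_k,\qquad\psi'(z_k)s_k=u_{k+1}-u_k,\qquad\chi'(z_k)s_k=t_{k+1}-t_k.$$

These data do not depend on $\{\epsilon_j\}$.

Multiply each local function by a translate of a fixed smooth cutoff that is one within distance $2$ of the center and zero beyond distance $3$, and add the results. By Lemma 4.3 the supports are disjoint. The coefficients are uniformly bounded, so the required derivative bounds hold. We fix $\bar\Theta$ above the resulting uniform bound on $|F|$.

*Part III: the directions.* Put $x_k=(u_k,t_k,z_k)$. At all these points $\Lambda(z_k)=0$, and either $u_k=0$ or $\Lambda'(z_k)=0$. Hence

$$f(x_k)=F_k,\qquad c(x_k)=c_k,\qquad g(x_k)=(0,0,r_k).$$

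For the iterate after a minor or major update, this uses (4.9), (4.13) and $v_1^Ts_k=0$. In particular $Y^Tg_k=0$. Step 1 therefore gives $\mu_k\le\mu_*$, with equality whenever $c_k\ne0$.

At feasible iterates both corrections vanish. At a corrected step $p_Y=(Q^{-1}w_k,0)$. Both $S_kYp_Y$ and $S_{k+1}Yp_Y$ then equal the prescribed $w_k$. By (4.11) and (4.12), so do the finite difference of Step 4 and the exact cross term $Z_k^T\nabla^2f(x_k)Yp_Y$. The outcome of the test in Step 4 is thus immaterial.

The truncation in Step 2 is inactive because $\|w_k\|\le\|Q\|\,\|p_Y\|$ and $p_Y=o(1)$. The one in Step 6 is inactive by (4.2). At $\zeta_k=1$ the left side of (2.1) is at most $4\xi_j-40\xi_j<0$, so there is no damping.

Algorithm I therefore computes the prescribed $p_k$. The definitions of $\psi$ and $\chi$ give $x_k+\alpha_kd_k=x_{k+1}$.

*Part IV: the steplengths.* At a minor or major update, $\|p_k\|<2$ and $v_1^Tp_k=0$. All trial points are therefore feasible, and the merit function along the search is

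$$\Phi_k+\alpha r_k^Tp_k+\tfrac12\alpha^2\|p_k\|^2.$$

Thus (2.3) is exactly (4.8).

At every other step the prescribed $\alpha_k$ satisfies (2.3), by (4.13) and $\mu_k\le\mu_*$. For opening and corrected steps it is the first trial. In a long step, an earlier trial $\alpha\ge\alpha_k/\beta$ leads to a point with $u=0$ and

$$|t|=|1-2\alpha/\alpha_k|\ge2/\beta-1.$$

The merit value there is at least $\bar\Theta-\sup|F|>0\ge\Phi_k$, so the trial is rejected.

Finally, $s_k^Ty_k>0$ occurs only at feasible iterates, where (2.2) holds. Step 7 thus makes exactly the prescribed updates. Condition (III) follows from (4.9) and $y_4=R^{-6j_0}s_4$. The remaining assumptions follow from Part II and from $\|w_k\|\le\|Q\|\,\|c_k\|$. □

The function $c$ is bounded on the convex set $\{\|u\|\le1,\ |t|\le1\}$, which contains all the iterates. The run therefore also satisfies the assumptions of Theorem 3.2 of Biegler (1995) in their original form.

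**Theorem 4.5** *Let $n=7$ and $m=4$. Fix any parameters and starting matrices for Algorithm I, and a constant backtracking factor. There is a constant $M$ such that each of the following occurs for some $C^\infty$ problem and starting point, with coordinate bases, with exact and undamped corrections, and with Assumptions 3.1 and 3.2 satisfied.*

*(a) For any given sufficiently small $\epsilon$,*

$$K(\epsilon)\ge\exp\Big(\frac{\epsilon^{-2}}{9\ln(1/\epsilon)}\Big).$$

*(b) On a single problem, $\sigma_i\ge1$ for all but $O(\ln k\,\ln\ln k)$ of the first $k$ iterations, and for all large $k$,*

$$\min_{i\le k}\sigma_i\ge\frac1{C(\ln k)^{1/2}(\ln\ln k)^{3/2}}.$$

**Proof.** For (a), put $J=\lfloor\epsilon^{-2}/(9\ln(1/\epsilon))\rfloor$. Let $\epsilon_j=\max\{1/j,3\epsilon\}$ for $j\le J$, and $\epsilon_j=1/j$ for $j>J$. Then (4.1) holds, since

$$3\epsilon\le J^{-1/2},\qquad\sum_j j^{-2}\ln j<1,\qquad9\epsilon^2J\ln J\le2.$$

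The errors at the opening iterates are positive and independent of $\epsilon$. By Lemma 4.2, $\sigma_k>\epsilon$ through the end of phase $J$. Hence $K(\epsilon)\ge R^J\ge e^{J+1}$.

For (b), take $\epsilon_j=\max\{1/j,\ j^{-1/2}(1+\ln j)^{-3/2}\}$, which also satisfies (4.1). If iteration $k$ belongs to phase $j>j_0$, then $k\ge R^{j-1}$, so $j\le1+\ln k$. Lemma 4.2 now gives the lower bound on the error. In each phase $i$, all but $O(\ln i)$ of the iterates carry the gradient $-v_3-\lambda_1^{-1/3}v_1$, whose norm exceeds one. Summing over $i\le j$ gives the count. □

Theorems 3.3 and 4.5(a) show that, under Assumptions 3.1 and 3.2 with $M$ sufficiently large, the worst-case value of $\ln K(\epsilon)$ is of exact order $\epsilon^{-2}/\ln(1/\epsilon)$. Because the multiplier estimates vanish at every iterate of the example, the omission of multipliers is not the cause. By Theorem 3.4, no such example exists once the corrections are removed.

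The example is nonconvex and its iterates are unbounded, so it does not conflict with the local R-linear and superlinear results of Biegler (1995). We have not determined the worst case for two degrees of freedom. Without Assumption 3.2, a factor $\ln(1/\epsilon)$ remains between our two bounds on $\ln K(\epsilon)$. The exponent in Theorem 3.4 is not claimed to be sharp.

## References

[1] L. T. BIEGLER, *Convergence analysis for a multiplier-free reduced Hessian method,* Report EDRC 06-203-95, Carnegie Mellon University, 1995.

[2] L. T. BIEGLER, J. NOCEDAL AND C. SCHMID, *A reduced Hessian method for large-scale constrained optimization,* SIAM J. Optim., 5 (1995), pp. 314-347.

[3] R. H. BYRD, *An example of irregular convergence in some constrained optimization methods that use the projected Hessian,* Math. Programming, 32 (1985), pp. 232-237.

[4] R. H. BYRD AND J. NOCEDAL, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization,* SIAM J. Numer. Anal., 26 (1989), pp. 727-739.

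[5] R. H. BYRD AND J. NOCEDAL, *An analysis of reduced Hessian methods for constrained optimization,* Math. Programming, 49 (1991), pp. 285-323.

[6] C. CARTIS, N. I. M. GOULD AND PH. L. TOINT, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems,* SIAM J. Optim., 20 (2010), pp. 2833-2852.

[7] F. E. CURTIS, M. J. O'NEILL AND D. P. ROBINSON, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization,* Math. Programming (2024); arXiv:2112.14799.

[8] Y.-H. DAI, *Convergence properties of the BFGS algorithm,* SIAM J. Optim., 13 (2002), pp. 693-701.

[9] Y. DIOUANE, M. L. HABIBOULLAH AND D. ORBAN, *Complexity of trust-region methods in the presence of unbounded Hessian approximations,* preprint, 2024.

[10] Q. JIN AND H. YU, *Global complexity of quasi-Newton method for linear equality constrained problem,* arXiv:2612.40203, 2026.

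[11] F. MANNEL, *A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization,* arXiv:2401.03805, 2024.

[12] W. F. MASCARENHAS, *The BFGS method with exact line searches fails for non-convex objective functions,* Math. Programming, 99 (2004), pp. 49-61.

[13] J. NOCEDAL AND M. L. OVERTON, *Projected Hessian updating algorithms for nonlinearly constrained optimization,* SIAM J. Numer. Anal., 22 (1985), pp. 821-850.

[14] M. J. D. POWELL, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches,* in Nonlinear Programming, SIAM-AMS Proceedings, 9 (1976), pp. 53-72.

[15] F. RAHBARNIA, D. MONNET AND D. ORBAN, *A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity,* arXiv:2611.25133, 2026.

[16] Y. YUAN, *An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations,* Math. Programming, 32 (1985), pp. 224-231.
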